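# Trading Off the Two Sides of a Fair Matching: A Super-Quasipolynomial Lower Bound under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bipartite graph on $n$ vertices with two-sided preference lists (ties allowed), together with a matroid that restricts which vertices of one side may be matched. Charge $n^{i-1}+t\,n^{j-1}$ for an edge whose endpoints give each other ranks $i$ and $j$. For $t=1$, the cheapest maximum cardinality matchings are the *fair* ones. We show that, as $t$ varies, the optimum can change $2^{2^{\Omega(\sqrt{\log n})}}$ times. Hence the parametric complexity of matroid intersection exceeds every quasipolynomial function. The best earlier lower bound we know of is $n^{\Omega(\log n)}$, inherited from Carstensen's 1983 construction for shortest paths.

It follows that weighted matroid intersection cannot be solved in polylogarithmically many rounds of arithmetic and comparisons on the weights, even with quasipolynomially many processors and full knowledge of the matroids. Our matroids are explicit and have polynomial-time independence tests. We do not claim that they are linear, and we obtain no new bound for matchings without a matroid constraint.

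**1998 ACM Subject Classification** F.2.2 Computations on discrete structures

**Keywords and phrases** Fair Matchings, Matroid Intersection, Parametric Optimization, Shadows of Polytopes, Parallel Lower Bounds

## 1 Introduction

We are given a bipartite graph $G=(A\cup B,E)$ of applicants and posts, with $n$ vertices in all. Each vertex orders its neighbors by preference, possibly with ties, and $r$ denotes the worst rank that occurs. There is also a matroid on $B$. A matching is *admissible* if its set of matched posts is independent. Quotas on groups of posts are the simplest example of such a constraint.

Huang, Kavitha, Mehlhorn and Michail [15] study *fair* matchings. Among the largest matchings, these have the fewest vertices at rank $r$, then the fewest at rank $r-1$, and so on. They observe that such matchings are obtained by charging $n^{i-1}$ for rank $i$, and they develop techniques for coping with these huge weights. Their objective counts an applicant and a post equally. In applications the two sides rarely count equally, so we make their relative importance a parameter.

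▶ **Definition 1.** Fix an integer $\lambda\ge2$. If $a$ gives $b$ rank $i$ and $b$ gives $a$ rank $j$, let
$$w_t(a,b)=\lambda^{i-1}+t\,\lambda^{j-1}.$$
A matching is *$t$-fair* if it minimizes $w_t$ among the admissible matchings of maximum cardinality.

Fairness is the case $\lambda=n$, $t=1$. For each $t$, a $t$-fair matching can be found by weighted matroid intersection [9]. The optimal cost is a concave piecewise linear function of $t$, and its pieces describe the whole trade-off between the two sides. We ask how many pieces there can be.

For bases of one matroid, the corresponding number is polynomial. For shortest paths it is quasipolynomial. We show that for $t$-fair matchings it can be
$$2^{2^{\Omega(\sqrt{\log n})}},$$
which eventually exceeds $2^{(\log n)^c}$ for every constant $c$ (Theorem 12).

**A combinatorial technique.** We build an instance whose optimum spells out $k$ digits of $t$. It is assembled from *boxes*. A box receives many copies of the digits found so far and returns fewer copies of a longer prefix. The proportion of copies received to copies returned is its *ratio*. Ratios multiply when boxes are chained, so chaining alone gives only logarithmically many steps.

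Our main tool halves the ratio of any box, as long as that ratio is above an absolute constant. It multiplies the size by $k^{O(1)}$, however many digits the box finds. The idea is to route each input signal through many copies of the box in series. A system of potentials, which depends on the digits already found, certifies that these copies do not disturb one another. By alternating chaining and halving, we reach $k$ digits at size $2^{O(\log^2k)}$.

**A parallel lower bound.** The algorithms of [15] deal with huge weights sequentially, one rank or one bit at a time. Under a matroid constraint, some sequential processing is unavoidable for algorithms that see the weights only through arithmetic and comparisons. With quasipolynomially many processors they need time $2^{\Omega(\sqrt{\log n})}$, even if all computation that does not involve the weights is free (Theorem 14).

**Limitations.** The construction makes essential use of general matroids. We do not know how to carry it out with linear matroids, or with no matroid at all. The constants hidden in the exponents are extremely large, and we have not tried to improve them.

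### 1.1 Background

Profile-based optimality goes back to rank-maximal matchings [16]. It has been studied with nested quotas [19] and for general matroid intersection [3].

The number of pieces of a parametric optimum counts vertices of a planar projection, or *shadow*, of the underlying polytope. For one matroid on $m$ elements it is $O(m^{4/3})$ [6]. For shortest paths, Gusfield [13] proved an upper bound of $n^{O(\log n)}$ and Carstensen [4] proved a matching lower bound; see also [11, 18]. This lower bound carries over to bipartite matching, and so to matroid intersection. Hrubeš and Yehudayoff [14] ask for the true order of growth for bipartite matching.

Exponential lower bounds are known for minimum cut and for minimum-cost flow with exponentially large capacities [5, 21]. They do not transfer to matroid intersection. Mulmuley [17] showed how parametric lower bounds yield lower bounds for parallel machines without bit operations. Section 3 uses a simple form of his argument.

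Several of our ingredients are known. The matroids of Lemma 3 are elementary split matroids [2]. Balcan and Harvey [1] earlier stored arbitrary information in the ranks of many well-separated sets. Networks with a matroid at each node come from linking systems [12, 20]. The linear forms that serve as our potentials appear in the derivation of Szemerédi's theorem from hypergraph removal [10]. The alternation of two operations, each repairing the damage done by the other, follows the pattern of [7].

*Organization of the paper.* Section 2.1 builds and chains boxes, Section 2.2 halves the ratio, and Section 2.3 produces the matching instance. Section 3 has the parallel lower bound. Logarithms are to base 2.

## 2 Our combinatorial technique for $t$-fair matchings

It is convenient to work with flows and to return to matchings at the end.

▶ **Definition 2.** A *network* is a directed multigraph without loops, in which some arcs may dangle, that is, have only one endpoint. Each node has a matroid on its incident arcs, whose rank is the number of arcs leaving the node. Given a 0/1 flow on the arcs, a node *holds* its entering arcs of flow 1 and its leaving arcs of flow 0. The flow is *feasible* if every node holds a base of its matroid.

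By the rank condition, a feasible flow has equal inflow and outflow at every node. If the matroid of a node is uniform, this is its only constraint, and we call the node *ordinary*.

Every arc will have a cost of the form $\gamma\lambda^i$ or $\gamma\lambda^it$. Here $\gamma$ and $i\ge0$ are integers that do not depend on $\lambda$, and $|\gamma|\le\Gamma:=2^{53}$. The largest exponent $i$ is the *degree* of the network, and the number of arcs is its *size*.

A *port* is a pair of dangling arcs, one entering and one leaving. It *carries* a bit if the flow on both arcs equals that bit. Two ports are *joined* by identifying the leaving arc of each with the entering arc of the other.

We need two gadgets. The first computes an arbitrary function on inputs that are far apart in Hamming distance.

▶ **Lemma 3.** *Let $K\ge1$, let $W\subseteq\{0,1\}^N$ be a nonempty set of words at pairwise distance at least $2K$, and let $\varphi:W\to\{0,1\}^K$. There is a node with $N$ input ports and $K$ output ports with the following property. Whenever the inputs carry a word $w\in W$, the node holds a base if and only if the outputs carry $\varphi(w)$.*

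**Proof.** A port that carries a bit contributes exactly one held arc. Let $X_w$ be the $N$ input arcs held when the inputs carry $w$. Let $Y_w$ be the $K$ output arcs held when the outputs carry $\varphi(w)$, and let $\overline Y_w$ be the other $K$ output arcs. Put $Z_w=X_w\cup\overline Y_w$. For $w\ne w'$,
$$|Z_w\cap Z_{w'}|\le(N-2K)+K=N-K.$$
Call a set $I$ of arcs independent if $|I|\le N+K$ and $|I\cap Z_w|\le N$ for all $w\in W$.

To see that this is a matroid, take independent sets with $|I|<|J|$. Call $w$ *tight* if $|I\cap Z_w|=N$. Two tight words would give $|I|\ge2N-(N-K)=N+K$, which is impossible. If no word is tight, any element of $J\setminus I$ extends $I$. If $w$ is tight, then
$$|J\setminus Z_w|\ge|J|-N>|I|-N=|I\setminus Z_w|,$$
so some element of $J\setminus(I\cup Z_w)$ extends $I$.

The set $X_w\cup Y_w$ meets $Z_w$ in $N$ arcs and every other $Z_{w'}$ in at most $N-K$ arcs. So it is a base, and the rank is $N+K$, as Definition 2 requires. Conversely, a base whose input part is $X_w$ must avoid $\overline Y_w$, and so it equals $X_w\cup Y_w$. ◀

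We call such a node a *gate*. The second gadget, a *toll*, is an arc whose price is set from outside.

A toll has ordinary nodes $u_0,\dots,u_b$. One main arc enters $u_0$ and another leaves $u_b$. Let $\beta_0$ be the sum of their costs. For $1\le j\le b$, there are two parallel arcs from $u_{j-1}$ to $u_j$, of costs $0$ and $\beta_j\ge0$. There is also a *control port* $j$, whose arcs enter $u_{j-1}$ and leave $u_j$. Control arcs cost nothing.

▶ **Lemma 4.** *Suppose that the control ports of a toll carry $z_1,\dots,z_b$. Then the two main arcs have the same flow $y$. Both values of $y$ are feasible, and the least cost for a given $y$ is $y(\beta_0+\sum_jz_j\beta_j)$.*

**Proof.** If $y$ units enter along the first main arc, conservation forces $y+z_j$ units from $u_{j-1}$ to $u_j$, and $y$ units along the last main arc. The arc of cost $\beta_j$ is needed exactly when $y=z_j=1$. ◀

We call $\beta_0+\sum_jz_j\beta_j$ the *price* of the toll.

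From now on $k\ge2$ is a power of two. A *state* is a string $s\in S=\{0,1\}^k$, and we write $\langle s\rangle=\sum_{j=0}^{k-1}s_j\lambda^j$. The order of these numbers is the same for all $\lambda\ge2$.

We use a standard concatenated code. Regard $s$ as the coefficient vector of a polynomial over the field with $2k$ elements. Evaluate it at every field element, and replace each value by its Hadamard codeword of length $2k$. Then append the complement of the resulting word. This gives a map $q:S\to\{0,1\}^D$, where $D=8k^2$, such that

- every $q(s)$ has exactly $D/2$ ones;
- distinct codewords are at distance at least $D/4$.

A *block* is a group of $D$ ports. It *shows* $s$ if it carries $q(s)$. Thus a gate with $K$ outputs has the distance it needs to distinguish two states once they are shown on $8K/D$ of its input blocks.

▶ **Definition 5.** Let $F:S\times S\to S$. A *box for $F$* of *width* $\omega$ and *ratio* $R$ is a network whose dangling arcs cost nothing and form $R\omega$ input blocks and $\omega$ output blocks. For all integers $\lambda\ge2$ and all $s,\tau\in S$, the following must hold at $t=\langle\tau\rangle$:

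1. some feasible flow shows $s$ on all input blocks;
2. every cheapest such flow shows $F(s,\tau)$ on all output blocks.

The output arcs are unconstrained in this minimization. Note that all costs are integers. Also, a flow in a box of size $m$ and degree $d$ has cost at most $m\Gamma\lambda^{d+k}$ in absolute value.

Our boxes end in a gate whose outputs cost nothing, and we may ignore this gate when minimizing. Suppose that, with its constraint dropped, all cheapest flows present the same word $w\in W$ to it. By Lemma 3, each of these flows extends through the gate at no cost. Hence all cheapest flows of the full network present $w$, and they output $\varphi(w)$.

### 2.1 Building and chaining boxes

For $0\le j<k$, let $s^{+j}$ be $s$ with bit $j$ set to 1. Define
$$F_j(s,\tau)=\begin{cases}s^{+j}&\text{if }\langle s^{+j}\rangle\le\langle\tau\rangle,\\ s&\text{otherwise.}\end{cases}$$
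Starting from the zero state and applying $F_{k-1},\dots,F_0$ in turn is binary search. It ends in the state $\tau$.

▶ **Lemma 6.** *Each $F_j$ has a box of width 1, ratio $2^{16}k$, size $O(k^3)$ and degree less than $k$.*

**Proof.** The box consists of a first gate, $2D$ tolls and a last gate. In each toll, the main arcs cost $-1$ and $-2t$, and $\beta_i=2\lambda^{i-1}$ for $1\le i\le k$. The two main arcs are joined to an input port of the last gate.

On input $s$, the first gate sends the bits of $s^{+j}$ to the controls of every toll. It also shows $s$ on 8 input blocks of the last gate. So it has $(2k+8)D$ outputs. It exists by Lemma 3, since $2^{16}k\ge8(2k+8)$.

Every toll has price $2\langle s^{+j}\rangle-1-2t$. Ignore the last gate. In a cheapest flow, all tolls then carry the same bit $y$, and $y=1$ exactly when $\langle s^{+j}\rangle\le t$.

The last gate sees 8 copies of $q(s)$ and $2D$ copies of $y$. Words for distinct pairs $(s,y)$ are at distance at least $2D$. So by Lemma 3, it can output $q(s^{+j})$ if $y=1$ and $q(s)$ otherwise. ◀

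▶ **Lemma 7.** *Suppose that $F$ and $F'$ have boxes of width $\omega$, integer ratio $R$, size at most $m$ and degree at most $d$. Then $(s,\tau)\mapsto F'(F(s,\tau),\tau)$ has a box of width $\omega$, ratio $R^2$, size at most $(R+1)m$ and degree at most $2d+k+O(\log m)$.*

**Proof.** Join the outputs of $R$ copies of the first box to the inputs of the second. Multiply the costs in those copies by $\lambda^{d+k+\lceil\log(4m\Gamma)\rceil}$. This factor exceeds the difference in cost between any two flows in the second box.

Cheapest flows in the copies show $F(s,\tau)$, so they extend to the second box. Hence a cheapest flow of the whole network is cheapest in every copy. It is then also cheapest in the second box for the input $F(s,\tau)$. ◀

### 2.2 Halving the ratio

Let $\mathcal B$ be a box for $F$ of width $\omega$, size $m$ and degree $d$. Assume that its ratio $R\ge2^{17}$ is a power of two. We construct a box for $F$ of ratio $R/2$. Put
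$$h=2^{13},\qquad \ell=h^2,\qquad H=\ell D^{\ell-1},\qquad \Lambda=\lambda^{d+k+\lceil\log(4Hm\Gamma)\rceil}.$$

For $1\le i\le\ell$ and $c\in\{1,\dots,D\}^\ell$, let $v(i,c)$ consist of the position $i$ and all entries of $c$ *except* $c_i$. There are $H$ such objects, which we call *hubs*. For a state $s$ with codeword $x=q(s)$, and for $v=v(i,c)$, define
$$\sigma(c)=\sum_{j=1}^{\ell}x_{c_j},\qquad o(v)=\sum_{j\ne i}x_{c_j},\qquad \pi(v)=\sum_{j=1}^{\ell}(j-i)\,x_{c_j}.$$
Neither $o(v)$ nor $\pi(v)$ depends on $c_i$, so both are well defined. We have $|\pi(v)|<\ell^2$, and for $i<\ell$,
$$\pi(v(i,c))-\pi(v(i+1,c))=\sigma(c).\tag{1}$$
Call $v$ *active* for $s$ if $\ell/2\le o(v)<\ell/2+h$.

▶ **Lemma 8.** *For every state, at least $H/4$ hubs are active and at least $H/4$ are inactive.*

**Proof.** Exactly half the bits of $x$ are ones. So for a uniformly random hub, $o(v)$ is binomial with parameters $\ell-1$ and $1/2$. By symmetry, $o(v)<\ell/2$ with probability $1/2$. By symmetry and Chebyshev's inequality, $o(v)\ge\ell/2+h$ with probability at most $\frac12\cdot\frac{\ell/4}{h^2}=\frac18$. ◀

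The new box has width $H\omega/32$ and $RH\omega/64$ input blocks. It is built as follows. Arcs whose cost is not specified cost nothing.

1. *Hubs.* Each hub has an *entry gate* and its own copy of $\mathcal B$. The outputs of the entry gate are joined to the inputs of the copy.

2. *Lines.* For every tuple $c$ and every $\theta\in\{\ell/2+1,\dots,\ell/2+h\}$, there are $8R\omega$ *lines* of type $(c,\theta)$.
   - Such a line is a directed cycle. It leaves the first gate of the new box, visits the entry gates of $v(1,c),\dots,v(\ell,c)$ in order, and returns.
   - Its two arcs at the first gate form an output port. Its two arcs at an entry gate form an input port.
   - Each of its arcs between two hubs costs $(2\theta-1)\Lambda$.
   - Its *intended bit* is 1 if $\sigma(c)\ge\theta$, and 0 otherwise.

3. *Tolls.* The output ports of all copies of $\mathcal B$ are joined to input ports of the last gate, with a toll inserted in each of the $2H\omega D$ arcs. These tolls have $\beta_0=-2\ell^2\Lambda$ and $\beta_j=2^j\Lambda$ for $1\le j\le53$. Since $2\ell^2=2^{53}$, the controls can spell $\ell^2\pm\pi(v)$ in binary. The price is then $\pm2\Lambda\pi(v)$.

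4. *First gate.* Its inputs are those of the new box. On input $s$, it does three things.
   - It outputs the intended bit of each line.
   - It sets the price $2\Lambda\pi(v)$ on each toll leaving hub $v$, and $-2\Lambda\pi(v)$ on each toll entering $v$.
   - It shows $s$ on $H\omega$ further input blocks of the last gate.

5. *Entry gates.* When its lines carry their intended bits, the entry gate of $v$ shows $s$ to its copy of $\mathcal B$ if $v$ is active. Otherwise it shows the zero state.

6. *Last gate.* Suppose that the first gate shows $s$, the hubs active for $s$ show $s'$, and the other hubs show $s''$. Then the last gate shows $s'$ on all $H\omega/32$ output blocks.

The saving comes from step 2. A tuple $c$ needs lines for only $h$ thresholds, but it informs $\ell=h^2$ hubs.

▶ **Lemma 9.** *The gates in steps 4–6 exist.*

**Proof.** We check the distance condition of Lemma 3.

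There are $8R\omega hD^\ell=RH\omega D/1024$ lines. So the first gate has
$$K=H\omega D\,(R/1024+2\cdot53+1)$$
outputs. It needs $8K/D=H\omega(R/128+856)$ input blocks. As $R\ge2^{17}$, this is at most $RH\omega/64$.

Next consider the entry gate of a hub $v$ at position $i$. For each $\theta$, arrange its input ports into $8R\omega$ blocks, indexing the ports of a block by $c_i$. The intended bit is 1 exactly when $o(v)+x_{c_i}\ge\theta$. If $v$ is inactive, the whole input word is constant. If $v$ is active, the blocks with $\theta=o(v)+1$ show $s$, those with smaller $\theta$ are all ones, and those with larger $\theta$ are all zeros.

A codeword is at distance $D/2$ from a constant block. So the input word determines the required output. Any two distinct input words are at distance at least $8R\omega\cdot D/4$, which is twice the number $R\omega D$ of outputs.

Finally, compare the inputs of the last gate for two distinct triples $(s,s',s'')$. If the triples differ in $s$, then $H\omega$ blocks show different states. Otherwise they have the same active hubs, and by Lemma 8 at least $H\omega/4$ blocks show different states. So the distance is at least $H\omega D/16$, which is twice the number of outputs. ◀

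The first gate fixes only the first and last arcs of a line. Flow could still leave a line at one hub and return to it at another. We now show that this never pays.

▶ **Lemma 10.** *The network above is a box for $F$ of width $H\omega/32$, ratio $R/2$, size $k^{O(1)}m$ and degree at most $d+k+O(\log(km))$.*

**Proof.** Fix $s$ and $t=\langle\tau\rangle$, and ignore the last gate. The outputs of the first gate are forced.

We first describe a feasible flow $f^*$. Put the intended bit on all arcs of each line. Give each copy of $\mathcal B$ a cheapest flow for the state shown by its entry gate. Route each toll as cheaply as possible.

Now let $f$ be any feasible flow. Flow is conserved on the set of nodes of a hub, namely its entry gate and its copy of $\mathcal B$. So the cost of $f$ is unchanged if we add
$$\sum_v2\Lambda\pi(v)\bigl(\text{inflow}(v)-\text{outflow}(v)\bigr)=0.$$
This has three effects.

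- On the first and last arcs of the lines it adds a constant, since their flows are fixed.
- On each output arc of a hub it cancels the price of the toll.
- By (1), on an arc $e$ between two hubs on a line of type $(c,\theta)$, it changes the cost to $\bar c_e=\Lambda(2\theta-1-2\sigma(c))$.

Therefore
$$\operatorname{cost}(f)=\text{constant}+\sum_e\bar c_ef_e+\sum_v\operatorname{cost}_v(f)+\varepsilon(f).\tag{2}$$
Here $\operatorname{cost}_v(f)$ is the cost inside the copy of $\mathcal B$ at $v$. The term $\varepsilon(f)\ge0$ is the amount by which the tolls exceed the minimum in Lemma 4, and $\varepsilon(f^*)=0$.

If the intended bit of $e$ is 1, then $\bar c_e\le-\Lambda$. If it is 0, then $\bar c_e\ge\Lambda$. So a flow that departs from the intended bit on any line arc loses at least $\Lambda$ against $f^*$ in the first sum of (2). It gains at most $2Hm\Gamma\lambda^{d+k}<\Lambda$ in the second sum. Hence every cheapest flow has the intended bits on all lines.

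In such a flow, the entry gates show $s$ at the active hubs and zero at the others. Comparing with $f^*$ in (2), each copy of $\mathcal B$ must have a cheapest flow for its input. So the active hubs show $F(s,\tau)$ and the others show $F(0,\tau)$. The tolls pass these values on, and the last gate shows $F(s,\tau)$.

For the size, note that $m\ge R\omega D$ and that $\ell$ is a constant. The copies, lines, tolls and gates therefore have $O(Hm)=k^{O(1)}m$ arcs. Every new cost is $\Lambda$ times an integer of absolute value at most $\Gamma$, which gives the degree bound. ◀

### 2.3 Our main construction

We combine the boxes as follows.

1. *Initialization.* Take the boxes of Lemma 6 for $F_{k-1},\dots,F_0$, in this order. Apply Lemma 10 to each of them $\log k$ times, so that all ratios become $2^{16}$.
2. Repeat $\log k$ times:
   - **a.** Chain consecutive pairs of boxes by Lemma 7. The ratios become $2^{32}$.
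   - **b.** Apply Lemma 10 to each box 16 times. The ratios return to $2^{16}$.
3. Join the inputs of the remaining box to a gate with no inputs that shows the zero state. Join all its outputs to one ordinary node.

All boxes at a given stage have the same width, so Lemma 7 applies. Let $\mathcal N$ be the resulting network. It has no dangling arcs.

▶ **Lemma 11.** *The network $\mathcal N$ has the following properties.*

1. *Its size is $2^{O(\log^2k)}$ and its degree is $O(k^2\log k)$.*
2. *It has a feasible flow. For each integer $\lambda\ge2$, no flow is cheapest at two of the $2^k$ values $t=\langle\tau\rangle$.*
3. *Independence at each node can be tested in time polynomial in the size of $\mathcal N$.*

**Proof.** There are $O(\log k)$ stages, and each multiplies the size by $k^{O(1)}$. So the logarithm of the size is always $O(\log^2k)=O(k)$. Each stage therefore adds $O(k)$ to the degree, and $\log k$ of the stages also double it. This proves (1).

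The last box performs the whole binary search. So at $t=\langle\tau\rangle$, every cheapest flow shows $\tau$ on its outputs. Such flows satisfy the constraint of the final ordinary node. This proves (2).

For (3), only gates need an argument. We use the notation of Lemma 3. Given $I$ with $|I|\le N+K$, we must decide whether $|I\cap Z_w|>N$ for some $w$. For such a word, $I$ and $Z_w$ differ in at most $2K-2$ arcs.

Read one word from $I$ by recording which entering input arcs it contains. Read a second by recording which leaving input arcs it omits. The distances of these words from $w$ sum to at most $2K-2$, so one of them is at distance less than $K$.

In each of our gates, $w$ is specified by at most three states and one bounded integer, namely $y$ or $o(v)$. Each of these states is shown on at least $8K/D$ blocks. Hence it is shown on some block with fewer than $D/8$ errors.

Forney's algorithm [8] decodes a Reed–Solomon code concatenated with a Hadamard code in polynomial time, from fewer errors than half the product of their distances. Here that product exceeds $k^2$, and one of the two halves of the block has fewer than $k^2/2$ errors. So we decode both halves of every block of both words, complementing second halves first. This gives polynomially many candidate states. We then test all words $w$ that they specify. ◀

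It remains to turn $\mathcal N$ into an instance with preference lists.

*Subdivision.* Using ordinary nodes, subdivide each arc with coefficient $\gamma\ne0$ into $|\gamma|$ arcs. Every cost is now $0$, $\pm\lambda^i$ or $\pm\lambda^it$, and the size has grown by at most a constant factor. Let $m$ be the new size and $d$ the degree.

*Vertices.* For each arc $e$, create an applicant $a_e$ adjacent to two posts $b_e^0$ and $b_e^1$. The post $b_e^0$ stands for $e$ in the matroid of its tail, and $b_e^1$ stands for $e$ in the matroid of its head. On the posts, take the direct sum of all node matroids. Its rank is $m$.

Matching $a_e$ to $b_e^{f_e}$ for every $e$ selects exactly the held arcs. So the admissible matchings of size $m$ correspond to the feasible flows $f$.

*Ranks.* If $e$ costs $\lambda^i$, then $a_e$ gives $b_e^1$ rank $i+2$ and gives $b_e^0$ rank $i+1$. If $e$ costs $\lambda^it$, then $b_e^1$ gives $a_e$ rank $i+2$ and $b_e^0$ gives $a_e$ rank $i+1$. For negative costs, exchange the roles of the two posts. All other ranks are 1. In every case,
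$$w_t(a_e,b_e^1)-w_t(a_e,b_e^0)=(\lambda-1)\operatorname{cost}(e).$$
So the $t$-fair matchings correspond to the cheapest flows.

*Filling the gaps.* The lists may still skip ranks. Let $r=d+2$. Add $r$ dummy posts that are loops of the matroid. Add also $r$ dummy applicants, each with a private post that is a coloop. Use the dummy posts and dummy applicants to fill the skipped ranks, and let every new vertex tie all its neighbors.

A maximum admissible matching covers a base. It therefore matches each dummy applicant to its private post and uses no dummy post. So the correspondence with flows is unaffected.

The instance has $2^{O(\log^2k)}$ vertices and does not depend on $\lambda$. Given $n$, we can thus take $k=2^{\Theta(\sqrt{\log n})}$ and add isolated applicants until there are $n$ vertices. Lemma 11 now gives our main result.

▶ **Theorem 12.** *For every sufficiently large $n$, there are an integer $k=2^{\Theta(\sqrt{\log n})}$ and an $n$-vertex bipartite instance with the following properties.*

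1. *It has two-sided preference lists with ties, and worst rank $O(k^2\log k)$.*
2. *Its posts are constrained by a matroid with a polynomial-time independence test.*
3. *For every integer $\lambda\ge2$, and in particular for $\lambda=n$, there are $2^k$ nonnegative integers $t$ such that no matching is $t$-fair for two of them.*

*Consequently, the optimal cost has at least $2^k=2^{2^{\Omega(\sqrt{\log n})}}$ linear pieces.*

For the last statement, take the piece immediately to the right of each of these values of $t$. If two of the pieces coincided, one matching would be optimal at both values.

Before the dummies are added, the matchings are the common bases of two matroids on $2m$ posts. One is the direct sum above, and the other allows one post from each pair $\{b_e^0,b_e^1\}$. Map each common base to the constant term and the slope of its cost. Distinct pieces of the optimal cost give distinct vertices of the image.

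▶ **Corollary 13.** *For every sufficiently large $m$, there are two matroids on at most $m$ elements whose common base polytope has a planar projection with $2^{2^{\Omega(\sqrt{\log m})}}$ vertices. One is a partition matroid with classes of size two. The other is a direct sum of elementary split matroids and uniform matroids.*

## 3 Large weights in parallel: our lower bound

Fix the graph and the matroid of Theorem 12. The input is now a vector of edge weights, given as numbers. The task is to find a minimum weight admissible matching of maximum cardinality.

A *$(p,\delta)$-algorithm* works in rounds. In each round it chooses at most $p$ polynomials of degree at most $\delta$ in the weights, and it learns their signs. Its choices and its final output may depend in any way on the graph, the matroid, its random bits and the earlier answers. In particular, it may solve for free any matroid intersection problem that it can write down from this information.

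▶ **Theorem 14.** *Let $k=2^{\Theta(\sqrt{\log n})}$ be as in Theorem 12. Suppose that a $(p,\delta)$-algorithm succeeds with probability at least $1/2$ on every vector of positive integer weights with $O(k^2\log k)$ bits. Then, in the worst case, it uses at least*
$$\frac{k-1}{\log(2p\delta+1)}$$
*rounds.*

**Proof.** Take $\lambda=2$, and choose $t$ uniformly from the $2^k$ values in Theorem 12. The weights $w_t$ have $O(k^2\log k)$ bits. Some choice of the random bits succeeds for at least $2^{k-1}$ of these values. Fix this choice.

On the line $t\mapsto w_t$, each query is either identically zero or has at most $\delta$ roots. The queries of one round therefore split the line into at most $2p\delta+1$ points and open intervals, on each of which all signs are constant. After $\rho$ rounds there are at most $(2p\delta+1)^\rho$ possible outputs. Each output is correct for at most one of our values of $t$. So $(2p\delta+1)^\rho\ge2^{k-1}$. ◀

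Consider a parallel machine with $p$ processors that handles the weights only by addition, subtraction, multiplication and sign tests. It cannot read their bits or use them as addresses, but all its other computation is unrestricted. If it runs for $T$ steps, it is a $(p,2^T)$-algorithm with $T$ rounds. Theorem 14 gives $T(T+\log p+2)\ge k-1$. Hence $T=\Omega(\sqrt k)$ whenever $p\le2^{\sqrt k}$.

▶ **Corollary 15.** *On such a machine with quasipolynomially many processors, finding a minimum weight common base of two general matroids on $m$ elements takes time $2^{\Omega(\sqrt{\log m})}$ in the worst case. This holds even if the machine is randomized and the matroids are known in advance.*

## References

1. M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *43rd STOC*: 793–802, 2011.
2. K. Bérczi, T. Király, T. Schwarcz, Y. Yamaguchi and Y. Yokoi. Hypergraph characterization of split matroids. In *J. Combin. Theory Ser. A* 194: 105697, 2023.
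3. K. Bérczi, T. Király, Y. Yamaguchi and Y. Yokoi. Approximation by lexicographically maximal solutions in matching and matroid intersection problems. arXiv:2107.09897, 2021.
4. P. J. Carstensen. The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan, 1983.
5. P. J. Carstensen. Complexity of some parametric integer and network programming problems. In *Mathematical Programming* 26: 64–75, 1983.
6. T. K. Dey. Improved bounds for planar $k$-sets and related problems. In *Discrete Comput. Geom.* 19: 373–382, 1998.
7. I. Dinur. The PCP theorem by gap amplification. In *J. ACM* 54(3), 2007.
8. G. D. Forney. Generalized minimum distance decoding. In *IEEE Trans. Inform. Theory* 12(2): 125–131, 1966.
9. A. Frank. A weighted matroid intersection algorithm. In *J. Algorithms* 2: 328–336, 1981.
10. P. Frankl and V. Rödl. Extremal problems on set systems. In *Random Structures & Algorithms* 20(2): 131–164, 2002.
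11. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *60th FOCS*, 2019.
12. M. X. Goemans, S. Iwata and R. Zenklusen. A flow model based on polylinking system. In *Mathematical Programming* 135: 1–23, 2012.
13. D. Gusfield. Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley, 1980.
14. P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *36th CCC*, 2021.
15. C.-C. Huang, T. Kavitha, K. Mehlhorn and D. Michail. Fair matchings and related problems. In *33rd FSTTCS*, 2013.
16. R. W. Irving, T. Kavitha, K. Mehlhorn, D. Michail and K. E. Paluch. Rank-maximal matchings. In *ACM Transactions on Algorithms* 2(4): 602–610, 2006.
17. K. Mulmuley. Lower bounds in a parallel model without bit operations. In *SIAM J. Comput.* 28(4): 1460–1509, 1999.
18. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. In *J. Comput. System Sci.* 63(2): 253–267, 2001.
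19. M. Nasre, P. Nimbhorkar and N. Pulath. Classified rank-maximal matchings and popular matchings: algorithms and hardness. In *45th WG*, 2019.
20. A. Schrijver. Matroids and linking systems. In *J. Combin. Theory Ser. B* 26: 349–369, 1979.
21. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. In *Mathematical Programming* 5: 255–266, 1973.
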